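# Short proofs for parametric inference on diffusions observed at stopping times

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gobet and Stazhynski (2020) analysed a minimum contrast estimator for the diffusion parameter of a multidimensional process sampled at general stopping times. We give a short, self-contained proof of their expansion of the estimation error. We also reprove the accompanying results: consistency, the central limit theorem (CLT) for exit times from ellipsoids, and the sharp lower bound on the limit variance. The expansion follows from a first-moment bound on the time since the last observation, and the CLT from Itô's formula for a polynomial of degree four. The argument yields a smaller remainder and gives the limit covariance in closed form.

**MSC 2020 subject classifications:** 62M05, 62F12, 60F05, 60G40.

**Keywords and phrases:** Diffusion coefficient, endogenous sampling, minimum contrast, ellipsoid exit times, stable convergence.

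## 1. Introduction

**Statement of the problem.** One path of the $d$-dimensional process

$$S_t=S_0+\int_0^t b_s\,ds+\int_0^t\sigma(s,S_s,\xi^\star)\,dB_s,\qquad 0\le t\le T,\tag{1.1}$$

is recorded at stopping times, between which it moves by a distance of order at most $\varepsilon_n\to0$. The times may depend on the path, so the observed increments can be far from Gaussian. Gobet and Stazhynski [10] showed that the minimizer $\xi^n$ of the Gaussian contrast is nevertheless consistent. Their central result, [10, Theorem 3.2], identifies $\xi^n-\xi^\star$ to first order with an explicit discretization error. From it they deduce a CLT and an optimal variance bound. Our purpose is to obtain these results directly from Itô's formula.

**Literature background.** For regular grids, the contrast and its analysis by uniform convergence and linearization go back to Genon-Catalot and Jacod [6]. We keep that classical scheme, as does [10]. The difficulty with stopping times lies in the estimates that the scheme requires.

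The only earlier proof of the expansion known to us is that of [10]. It passes to subsequences and applies the almost sure theory of [7, 9]: a bound $O(\varepsilon_n^{2-\gamma})$ on the largest time step, almost sure convergence of weighted quadratic variations, and a summability criterion for martingales. That theory uses moments of arbitrarily high order and a bound on the number of observations; see [7, Section 2]. The CLT is then imported from the general theorem of [8], and the variance bound and its sharpness from [7, 9]. (For [8] we rely on the account in [10].)

Several ideas below have precedents. Cubic and quartic Itô identities underlie Fukasawa's one-dimensional theory [3, 4] and the CLT of Fukasawa and Obłój [5], which covers spheres hit by the driving Brownian motion. Deriving a lower bound from a quartic identity and the Cauchy–Schwarz inequality is due to Fukasawa (see [4]) and, in several dimensions, to Gobet and Landon [7]. Closest to our treatment of ellipsoids is Ando and Fukasawa [1, Theorem 2]. They compute the limit in probability of the quadratic variation for the particular ellipsoid matched to a nondegenerate integrand. Cai, Rosenbaum and Tankov [2] study time averages of rescaled increments through occupation measures. Finally, solving Poisson's equation on an ellipsoid by a polynomial multiple of its defining quadratic is a classical device; see the proof of [12, Proposition 1.1].

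**Our contributions.**

- We replace control of the largest time step by the bound $\sum_i(\tau_i-\tau_{i-1})^2=O_{\mathbb P}(\varepsilon_n^2)$, proved by taking one expectation. This suffices for the expansion. The almost sure theory and the bound on the number of observations are not needed, and the remainder improves to $O_{\mathbb P}(\varepsilon_n^{(1+2\eta_b)\wedge2})$, where $\eta_b$ is the Hölder exponent of $b$.
- For arbitrary ellipsoids, we apply Itô's formula to a polynomial that vanishes at both ends of each complete observation interval. This gives the CLT without approximating any exit distribution. It also gives a formula for the covariance, for which [10] suggests Monte Carlo evaluation.
- The same computation yields the lower bound and its sharpness.

Theorems 3.1, 3.2, 3.4 and 3.5 carry the same numbers as in [10]. We make explicit two conditions that the proofs in [10] use: the order of quantifiers in the identifiability assumption, and a normalization in Theorem 3.5(i). Appendix B shows that the corresponding statements are false without them. We do not reprove the theorem of [8] for general domains.

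**Outline of the paper.** Section 2 fixes the setting, Section 3 states the results and Section 4 proves them. Appendix A contains two standard lemmas, with proofs, and matches our covariance formula with that of [10]. Appendix B gives the two counterexamples.

## 2. The model

In (1.1), $B$ is a $d$-dimensional Brownian motion for a filtration satisfying the usual conditions, and $\xi^\star$ is an interior point of a compact convex set $\Xi\subset\mathbb R^q$. Vectors and matrices carry the Euclidean norm. The cones of nonnegative and positive definite symmetric matrices are $\mathcal S_d^+$ and $\mathcal S_d^{++}$.

Put $c=\sigma\sigma^{\mathsf T}$, $\sigma_t(\xi)=\sigma(t,S_t,\xi)$ and $c_t(\xi)=c(t,S_t,\xi)$, and similarly for derivatives. An omitted parameter equals $\xi^\star$.

**$(\mathbf H_S)$:** The map $\sigma$ is of class $\mathcal C^{1,2,2}$ in $(t,x,\xi)$. Almost surely, the $d\times d$ matrix $\sigma_t(\xi)$ is invertible for all $(t,\xi)$. The drift $b$ is adapted, and its paths are Hölder continuous with some exponent $\eta_b>0$.

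**$(\mathbf H_\xi)$:** Almost surely, for every $\xi\ne\xi^\star$, the paths $c_\cdot(\xi)$ and $c_\cdot(\xi^\star)$ differ.

The null set in $(\mathbf H_\xi)$ does not depend on $\xi$. This is how the assumption is used in [10, Section 4.1].

### 2.1. Random observation grids

For each $n$, the observation times are stopping times $0=\tau_0<\dots<\tau_N=T$, with $N=N_T^n$ almost surely finite. We often suppress $n$, and write $\varepsilon$ for the deterministic scale $\varepsilon_n\to0$. For $t\in(\tau_{i-1},\tau_i]$ set

$$\varphi(t)=\tau_{i-1},\qquad h_t=t-\varphi(t),\qquad \Delta S_t=S_t-S_{\varphi(t)},$$

all three being zero at $t=0$. Inside integrals, $H_\varphi$ means $H_{\varphi(t)}$.

**$(\mathbf H_{\rm osc})$:** $\sup_{t\le T}|\Delta S_t|=O_{\mathbb P}(\varepsilon)$.

**$(\mathbf H_{\mathcal T})$:** $(\mathbf H_{\rm osc})$ holds, and $N=O_{\mathbb P}(\varepsilon^{-2\rho_N})$ for some $\rho_N\in[1,(1+2\eta_b)\wedge4/3)$.

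In [10] these two bounds are required to hold almost surely along some subsequence of each subsequence. That requirement implies ours. Indeed, if variables $\zeta_n$ are not bounded in probability, then $\mathbb P(|\zeta_{n_k}|>k)\ge\delta>0$ along a subsequence, and no further subsequence is almost surely bounded.

### 2.2. Sequence of estimators

Fix a continuous positive function $\omega$ and put $\omega_t=\omega(t,S_t)$. The estimator $\xi^n$ is any measurable minimizer over $\Xi$ of

$$U^n(\xi)=\sum_{i=1}^N\omega_{\tau_{i-1}}\Big[(\tau_i-\tau_{i-1})\log\det c_{\tau_{i-1}}(\xi)+\Delta S_{\tau_i}^{\mathsf T}c^{-1}_{\tau_{i-1}}(\xi)\Delta S_{\tau_i}\Big].$$

The limit contrast is

$$U^\star(\xi)=\int_0^T\omega_t\big[\log\det c_t(\xi)+\operatorname{Tr}(c_t^{-1}(\xi)c_t)\big]dt .$$

## 3. Main results

For a random matrix $V$, we write $\mathcal N(0,V)$ for $V^{1/2}$ times a standard Gaussian vector independent of the original probability space. Convergence in law is *stable* if it holds jointly with every random vector on that space.

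### 3.1. Consistency

**Theorem 3.1.** *Under $(\mathbf H_S)$, $(\mathbf H_\xi)$ and $(\mathbf H_{\rm osc})$, we have $\xi^n\to\xi^\star$ in probability.*

### 3.2. Asymptotic error analysis

The next condition follows from the assumption of the same name in [10]; see equation (3.1) there.

**$(\mathbf H_{\mathcal H})$:** The matrix $\mathcal H_T=\nabla^2U^\star(\xi^\star)$ is almost surely positive definite.

For $k\le q$ and $j\le d$ define

$$F^k_t=\omega_t\,\partial_{\xi_k}c_t^{-1}(\xi^\star),\qquad \mathcal M_t^{kj}=2(F_t^kb_t)_j+\operatorname{Tr}(F_t^k\,\partial_{x_j}c_t).$$

Let $Z^n=M^n+A^n$, where

$$M^{n,k}_s=2\int_0^s\Delta S_t^{\mathsf T}F^k_\varphi\sigma_\varphi\,dB_t,\qquad A_s^n=\int_0^s\mathcal M_\varphi\,\Delta S_t\,dt.\tag{3.1}$$

This is the process of [10, (3.5)], because $\operatorname{Tr}(F^k\partial_{x_j}c)=2\operatorname{Tr}(\sigma^{\mathsf T}F^k\partial_{x_j}\sigma)$.

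**Theorem 3.2.** *Assume $(\mathbf H_S)$, $(\mathbf H_\xi)$, $(\mathbf H_{\rm osc})$ and $(\mathbf H_{\mathcal H})$, and let $r=(1+2\eta_b)\wedge2$. Then*

$$\xi^n-\xi^\star=-\big(\mathcal H_T^{-1}+o_{\mathbb P}(1)\big)Z_T^n+O_{\mathbb P}(\varepsilon^r).\tag{3.2}$$

*In particular, for every $\rho_N<r$, and hence for the exponent in $(\mathbf H_{\mathcal T})$,*

$$\varepsilon^{-\rho_N}(\xi^n-\xi^\star)=-\big(\mathcal H_T^{-1}+o_{\mathbb P}(1)\big)\varepsilon^{-\rho_N}Z_T^n+o_{\mathbb P}(1).$$

### 3.3. CLT for ellipsoid exit times

We first record an algebraic fact. Let $\mathsf L$ be half the Laplacian on $\mathbb R^d$. For $P\in\mathcal S_d^{++}$, with $p=\operatorname{Tr}P$, put

$$G(P)=\frac{(pI+4P)^{-1}}{1+\operatorname{Tr}\big(P(pI+4P)^{-1}\big)}.\tag{3.3}$$

**Lemma 3.3.** *Let $P\in\mathcal S_d^{++}$, let $v\in\mathbb R^d$ and let $C$ be symmetric. There is a polynomial $f$ of degree at most four, with coefficients continuous in $(P,v,C)$, that vanishes at $0$ and on $\{y^{\mathsf T}Py=1\}$ and satisfies*

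$$\mathsf Lf(y)=v^{\mathsf T}y+y^{\mathsf T}Cy-\operatorname{Tr}(C\,G(P)).$$

*Proof.* Take $f(y)=(y^{\mathsf T}Py-1)(u^{\mathsf T}y+y^{\mathsf T}Ry)$ with $R$ symmetric. Then

$$\mathsf Lf(y)=u^{\mathsf T}(pI+2P)y+y^{\mathsf T}\Psi_P(R)y-\operatorname{Tr}R,$$

where $\Psi_P(R)=pR+2(PR+RP)+\operatorname{Tr}(R)P$. The matrix $G=G(P)$ commutes with $P$ and satisfies $(pI+4P)G+\operatorname{Tr}(PG)I=I$. Hence

$$\operatorname{Tr}\big(\Psi_P(R)\,G(P)\big)=\operatorname{Tr}R.\tag{3.4}$$

If $\Psi_P(R)=0$, then $\operatorname{Tr}R=0$ by (3.4). In an orthonormal basis where $P=\operatorname{diag}(p_j)$, it follows that $(p+2p_i+2p_j)R_{ij}=0$, so $R=0$. Thus $\Psi_P$ is invertible on symmetric matrices. Choose $R=\Psi_P^{-1}(C)$ and $u=(pI+2P)^{-1}v$. ∎

The following assumption is weaker than the first of the four conditions $(\mathbf H_\Sigma)$ in [10]. The other three are not needed.

**$(\mathbf H_\Sigma)$:** The processes $\Sigma^n$ and $\Sigma$ are continuous, adapted and $\mathcal S_d^{++}$-valued, and $\sup_t|\Sigma_t^n-\Sigma_t|\to0$ in probability.

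Consider the grids

$$\tau_i=T\wedge\inf\big\{t>\tau_{i-1}:(S_t-S_{\tau_{i-1}})^{\mathsf T}\Sigma^n_{\tau_{i-1}}(S_t-S_{\tau_{i-1}})\ge\varepsilon^2\big\}.\tag{3.5}$$

The proofs are unchanged if $\ge$ is replaced by $>$. Define

$$P_t=\sigma_t^{\mathsf T}\Sigma_t\sigma_t,\qquad Q_t^k=2\sigma_t^{\mathsf T}F_t^k\sigma_t,\qquad \mathcal K_t^{kl}=\operatorname{Tr}\big(Q_t^k\,G(P_t)\,Q_t^l\big).\tag{3.6}$$

The process $\mathcal K$ is continuous, and each $\mathcal K_t$ is a Gram matrix, hence nonnegative definite.

**Theorem 3.4.** *Assume $(\mathbf H_S)$, $(\mathbf H_\xi)$, $(\mathbf H_{\mathcal H})$ and $(\mathbf H_\Sigma)$. For the grids (3.5), $\varepsilon^2N\to\int_0^T\operatorname{Tr}P_t\,dt$ in probability. Moreover, with $\rho=1$ and for every $s\le T$,*

$$\varepsilon^{-2\rho}\langle M^n\rangle_s\xrightarrow{\mathbb P}\int_0^s\mathcal K_t\,dt,\qquad \varepsilon^{-\rho}\langle M^n,B\rangle_s\xrightarrow{\mathbb P}0,\qquad \varepsilon^{-\rho}\sup_{t\le T}|A^n_t|\xrightarrow{\mathbb P}0.\tag{3.7}$$

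*Finally, $\sqrt N(\xi^n-\xi^\star)$ converges stably in law to $\mathcal N(0,V_T)$, where*

$$V_T=\Big(\int_0^T\operatorname{Tr}P_t\,dt\Big)\,\mathcal H_T^{-1}\Big(\int_0^T\mathcal K_t\,dt\Big)\mathcal H_T^{-1}.$$

Remark A.3 checks that this is the limit found in [10].

### 3.4. Optimal lower bound on the limit variance

Let $q=1$ and drop the index $k$. The map $\Phi(X)=2\operatorname{Tr}(X)X+4X^2$ is a homeomorphism of $\mathcal S_d^+$ (Lemma A.2). It enters through the identity

$$\mathsf L\big[(y^{\mathsf T}Xy)^2\big]=y^{\mathsf T}\Phi(X)y.\tag{3.8}$$

Set

$$X_t=\Phi^{-1}(Q_t^2),\qquad V_T^{\rm opt}=\mathcal H_T^{-2}\Big(\int_0^T\operatorname{Tr}X_t\,dt\Big)^2,\qquad \Lambda_t=(\sigma_t^{-1})^{\mathsf T}X_t\sigma_t^{-1}.$$

Our $X_t$ is $2\omega_tX_t(\xi^\star)$ in the notation of [10]. Fix a smooth $\chi$ with $\mathbf 1_{(-\infty,1/2]}\le\chi\le\mathbf 1_{(-\infty,1]}$. For $\kappa\in(0,1]$, the process

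$$\Lambda_t^\kappa=\Lambda_t+\kappa\,\chi\big(\lambda_{\min}(\Lambda_t)/\kappa\big)I$$

is continuous, adapted and positive definite.

**Theorem 3.5.** *Assume $(\mathbf H_S)$, $(\mathbf H_\xi)$ and $(\mathbf H_{\mathcal H})$. For (i) and (ii), assume also $(\mathbf H_{\mathcal T})$ and that $\mathcal H_T^{-2}N\langle Z^n\rangle_T$ converges in probability to a finite variable $V_T$.*

*(i) Suppose that (3.7) holds for some $\rho\in[1,\rho_N]$ and some continuous adapted $\mathcal K\ge0$, and that $N=O_{\mathbb P}(\varepsilon^{-2\rho})$. Then $\sqrt N(\xi^n-\xi^\star)$ converges stably in law to $\mathcal N(0,V_T)$.*

*(ii) Almost surely, $V_T\ge V_T^{\rm opt}>0$.*

*(iii) For the grids (3.5) with $\Sigma^n=\Sigma=\Lambda^\kappa$, the limit variance $V_T^\kappa$ of Theorem 3.4 satisfies $0\le V_T^\kappa-V_T^{\rm opt}\le C_0\kappa$, where $C_0$ is almost surely finite and does not depend on $\kappa$.*

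The condition $N=O_{\mathbb P}(\varepsilon^{-2\rho})$ in (i) is automatic if $\rho=\rho_N$, or if $\int_0^T\mathcal K_tdt>0$ almost surely. It is not listed in [10], but the proof there uses the convergence of $\varepsilon^{2\rho}N$.

## 4. Proofs of the main results

Let $H^n$ be progressively measurable and $a_n>0$ deterministic. We repeatedly use the implication

$$\int_0^T|H_t^n|^2dt=O_{\mathbb P}(a_n^2)\quad\Longrightarrow\quad\sup_{s\le T}\Big|\int_0^sH^n_t\,dB_t\Big|=O_{\mathbb P}(a_n).\tag{4.1}$$

It follows from the inequality $\mathbb P(\sup|M|\ge a)\le\mathbb P(\langle M\rangle_T\ge v)+v/a^2$, obtained by stopping a continuous local martingale $M$ when its bracket reaches $v$. Since $b$ and $\sigma$ have bounded paths, (4.1) also holds with $dS$ in place of $dB$.

The next lemma is the only information on the time steps that we need.

**Lemma 4.1.** *Under $(\mathbf H_S)$ and $(\mathbf H_{\rm osc})$,*

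$$\int_0^Th_t\,dt=\frac12\sum_i(\tau_i-\tau_{i-1})^2=O_{\mathbb P}(\varepsilon^2).$$

*Proof.* For $K\ge1$ consider the stopping time

$$\theta=T\wedge\inf\{t:|\Delta S_t|>K\varepsilon\ \text{ or }\ |b_t|+|\sigma_t|+|\sigma_t|^{-1}>K\}.$$

Then $\sup_n\mathbb P(\theta<T)\to0$ as $K\to\infty$. By left continuity, $|\Delta S_t|\le K\varepsilon$ on $[0,\theta]$. Apply Itô's formula to $h_t|\Delta S_t|^2$ on each observation interval and sum:

$$\sum_{\tau_{i-1}<\theta}h_{\tau_i\wedge\theta}|\Delta S_{\tau_i\wedge\theta}|^2=\int_0^\theta\Big[|\Delta S_t|^2+h_t\big(|\sigma_t|^2+2\Delta S_t^{\mathsf T}b_t\big)\Big]dt+2\int_0^\theta h_t\Delta S_t^{\mathsf T}\sigma_t\,dB_t.$$

The left side is at most $TK^2\varepsilon^2$. The stochastic integral has a bounded integrand, hence mean zero. For $t<\theta$ and $n$ large,

$$|\sigma_t|^2+2\Delta S_t^{\mathsf T}b_t\ge K^{-2}-2K^2\varepsilon\ge\tfrac12K^{-2}.$$

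Therefore $\mathbb E\int_0^\theta h_t\,dt\le2TK^4\varepsilon^2$, and Markov's inequality concludes the proof. ∎

In particular the mesh tends to zero in probability, so $\sup_t|H_t-H_{\varphi(t)}|\to0$ in probability for every continuous process $H$. Since $\sigma$ is locally Lipschitz in $(t,x)$ and $h_t^2\le Th_t$, we also get

$$\int_0^T|\sigma_t-\sigma_\varphi|^2dt=O_{\mathbb P}(\varepsilon^2).\tag{4.2}$$

Finally, for a continuous adapted symmetric matrix process $F$, Itô's formula gives

$$\sum_i\Delta S_{\tau_i}^{\mathsf T}F_{\tau_{i-1}}\Delta S_{\tau_i}=\int_0^T\operatorname{Tr}(F_\varphi c_t)\,dt+2\int_0^T\Delta S_t^{\mathsf T}F_\varphi\,dS_t.\tag{4.3}$$

By (4.1), this converges in probability to $\int_0^T\operatorname{Tr}(F_tc_t)\,dt$.

### 4.1. Proof of Theorem 3.1

The function $U^n$, and each entry of $\nabla^2U^n$, has the form

$$\sum_i\big[a_{\tau_{i-1}}(\xi)(\tau_i-\tau_{i-1})+\Delta S_{\tau_i}^{\mathsf T}F_{\tau_{i-1}}(\xi)\Delta S_{\tau_i}\big],$$

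with $a$ and $F$ adapted and continuous on the compact set $[0,T]\times\Xi$. By (4.3), this sum converges in probability for each $\xi$. Its modulus of continuity in $\xi$ is at most that of $(a,F)$ multiplied by $T+\sum_i|\Delta S_{\tau_i}|^2$, and the latter factor is $O_{\mathbb P}(1)$ by (4.3). Approximating $\Xi$ by a finite net, we obtain

$$\sup_\Xi|U^n-U^\star|+\sup_\Xi|\nabla^2U^n-\nabla^2U^\star|\xrightarrow{\mathbb P}0.\tag{4.4}$$

If $\lambda_{j,t}$ are the eigenvalues of $c_t(\xi)^{-1/2}c_t\,c_t(\xi)^{-1/2}$, then

$$U^\star(\xi)-U^\star(\xi^\star)=\int_0^T\omega_t\sum_j(\lambda_{j,t}-1-\log\lambda_{j,t})\,dt.$$

By $(\mathbf H_\xi)$ and compactness, the infimum $\gamma_\delta$ of this difference over $|\xi-\xi^\star|\ge\delta$ is almost surely positive for each $\delta>0$. Hence

$$\mathbb P(|\xi^n-\xi^\star|\ge\delta)\le\mathbb P\big(2\sup_\Xi|U^n-U^\star|\ge\gamma_\delta\big)\to0.\qquad∎$$

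### 4.2. Proof of Theorem 3.2

**Step 1: the score.** Fix $k$ and write $F=F^k$. At $\xi^\star$ we have $\omega_t\,\partial_{\xi_k}\log\det c_t=-\operatorname{Tr}(F_tc_t)$. So (4.3) gives

$$\partial_{\xi_k}U^n(\xi^\star)=\int_0^T\operatorname{Tr}\big(F_\varphi(c_t-c_\varphi)\big)dt+2\int_0^T\Delta S_t^{\mathsf T}F_\varphi\,dS_t.$$

Subtracting $Z_T^{n,k}$ leaves exactly

$$\begin{aligned}&\int_0^T\operatorname{Tr}\Big(F_\varphi\Big[c_t-c_\varphi-\sum_j\partial_{x_j}c_\varphi\,\Delta S_t^j\Big]\Big)dt\\&\qquad+2\int_0^T\Delta S_t^{\mathsf T}F_\varphi(b_t-b_\varphi)\,dt+2\int_0^T\Delta S_t^{\mathsf T}F_\varphi(\sigma_t-\sigma_\varphi)\,dB_t.\end{aligned}$$

By Taylor's formula, the square bracket is bounded by $C_0(h_t+|\Delta S_t|^2)$, with a finite random $C_0$ not depending on $n$. The first term is therefore $O_{\mathbb P}(\varepsilon^2)$ by Lemma 4.1.

Put $\eta=\eta_b\wedge\frac12$, so that $r=1+2\eta$. By the Hölder continuity of $b$ and Jensen's inequality, the second term is bounded by

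$$O_{\mathbb P}(\varepsilon)\int_0^Th_t^\eta\,dt\le O_{\mathbb P}(\varepsilon)\,T^{1-\eta}\Big(\int_0^Th_t\,dt\Big)^\eta=O_{\mathbb P}(\varepsilon^r).$$

The third term is $O_{\mathbb P}(\varepsilon^2)$ by (4.1) and (4.2). Thus

$$\nabla U^n(\xi^\star)=Z_T^n+O_{\mathbb P}(\varepsilon^r).$$

**Step 2: linearization.** With probability tending to one, $\xi^n$ is interior to $\Xi$. On that event,

$$0=\nabla U^n(\xi^\star)+\mathcal H^n(\xi^n-\xi^\star),\qquad\mathcal H^n=\int_0^1\nabla^2U^n\big(\xi^\star+u(\xi^n-\xi^\star)\big)du.$$

By (4.4) and Theorem 3.1, $\mathcal H^n$ converges in probability to the invertible matrix $\mathcal H_T$. Solving for $\xi^n-\xi^\star$ gives (3.2). ∎

### 4.3. Proof of Theorem 3.4

Introduce the normalized increment $Y_t=\varepsilon^{-1}\sigma_{\varphi(t)}^{-1}\Delta S_t$. Under $(\mathbf H_{\rm osc})$ we have $\sup_t|Y_t|=O_{\mathbb P}(1)$. In this notation, (3.1) reads

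$$M_s^{n,k}=\varepsilon\int_0^sY_t^{\mathsf T}Q^k_\varphi\,dB_t,\qquad A_s^n=\varepsilon\int_0^s\mathcal M_\varphi\sigma_\varphi Y_t\,dt.\tag{4.5}$$

The following identity holds for general grids.

**Lemma 4.2.** *Assume $(\mathbf H_S)$ and $(\mathbf H_{\rm osc})$. Let $f_t^n$ be polynomials of degree at most four with $f_t^n(0)=0$. Suppose that their coefficients are continuous adapted processes whose suprema in absolute value are $O_{\mathbb P}(1)$. Then, uniformly in $s\le T$,*

$$\varepsilon^2\sum_{\tau_{i-1}<s}f^n_{\tau_{i-1}}(Y_{\tau_i\wedge s})=\int_0^s\mathsf Lf^n_\varphi(Y_t)\,dt+O_{\mathbb P}(\varepsilon).\tag{4.6}$$

*Proof.* By Itô's formula on each observation interval, the error equals

$$\varepsilon\int_0^s\nabla f^n_\varphi(Y_t)^{\mathsf T}\sigma_\varphi^{-1}dS_t+\frac12\int_0^s\operatorname{Tr}\Big(\nabla^2f^n_\varphi(Y_t)\,\sigma_\varphi^{-1}(c_t-c_\varphi)(\sigma_\varphi^{-1})^{\mathsf T}\Big)dt.$$

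The first term is $O_{\mathbb P}(\varepsilon)$ by (4.1). So is the second, by (4.2) and the Cauchy–Schwarz inequality. ∎

Now take the grids (3.5). They are finite because $S$ is uniformly continuous and $\Sigma^n$ has bounded paths. They satisfy $(\mathbf H_{\rm osc})$ because $|\Delta S_t|^2\le\varepsilon^2/\inf_s\lambda_{\min}(\Sigma^n_s)$. With $P_t^n=\sigma_t^{\mathsf T}\Sigma_t^n\sigma_t$, we have

$$Y_{\tau_i}^{\mathsf T}P^n_{\tau_{i-1}}Y_{\tau_i}=1\qquad(1\le i<N).\tag{4.7}$$

Applying (4.6) to $y^{\mathsf T}P^n_ty$ therefore gives $\varepsilon^2N\to\int_0^T\operatorname{Tr}P_t\,dt$ in probability.

Next let $v_t$ and $C_t$ be continuous and adapted, with $C_t$ symmetric. Let $f_t^n$ be the polynomial that Lemma 3.3 associates with $(P_t^n,v_t,C_t)$. The path of $P$ is compact in $\mathcal S_d^{++}$, and $P^n\to P$ uniformly in probability. Hence Lemma 4.2 applies to $f^n$, and $G(P^n)\to G(P)$ uniformly in probability.

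By (4.7), *every term on the left of (4.6) vanishes except possibly the last*. The left side is thus $O_{\mathbb P}(\varepsilon^2)$, and we conclude that

$$\int_0^s\big(v_\varphi^{\mathsf T}Y_t+Y_t^{\mathsf T}C_\varphi Y_t\big)dt\xrightarrow{\mathbb P}\int_0^s\operatorname{Tr}\big(C_tG(P_t)\big)dt\quad\text{uniformly in }s.$$

In view of (4.5), the choice $v=0$, $C=\frac12(Q^kQ^l+Q^lQ^k)$ gives the first limit in (3.7). The other two follow by taking $C=0$ and letting $v^{\mathsf T}$ run through the rows of $Q^k$ and of $\mathcal M\sigma$.

By the martingale CLT (Lemma A.1), $\varepsilon^{-1}M_T^n$ converges stably to $\mathcal N(0,\int_0^T\mathcal K_tdt)$. Since $r>1$, Theorem 3.2 gives

$$\sqrt N(\xi^n-\xi^\star)=-\sqrt{\varepsilon^2N}\;\mathcal H_T^{-1}\,\varepsilon^{-1}M_T^n+o_{\mathbb P}(1),$$

and the result follows. ∎

### 4.4. Proof of Theorem 3.5

**Lower bound.** Put $a_i=\varepsilon^2Y_{\tau_i}^{\mathsf T}X_{\tau_{i-1}}Y_{\tau_i}$. Apply Lemma 4.2 to $y^{\mathsf T}X_ty$ and to its square. By (3.8), (4.5) and $\Phi(X_t)=Q_t^2$,

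$$\sum_ia_i\xrightarrow{\mathbb P}\int_0^T\operatorname{Tr}X_t\,dt,\qquad\sum_ia_i^2=\langle Z^n\rangle_T+O_{\mathbb P}(\varepsilon^3).$$

We have $(\sum_ia_i)^2\le N\sum_ia_i^2$, and $N\varepsilon^3\to0$ in probability because $2\rho_N<3$. Passing to the limit gives $V_T\ge V_T^{\rm opt}$.

Differentiating $\partial_\xi U^\star(\xi)=\int_0^T\omega_t\operatorname{Tr}\big(\partial_\xi c_t^{-1}(\xi)(c_t-c_t(\xi))\big)dt$ at $\xi^\star$ gives $\mathcal H_T=-\int_0^T\operatorname{Tr}(F_t\,\partial_\xi c_t)\,dt$. Since $\mathcal H_T>0$, the path of $F$ is not identically zero, and neither is that of $X$. So $V_T^{\rm opt}>0$, which completes (ii).

**Central limit theorem.** Under the assumptions of (i),

$$(\varepsilon^{2\rho}N)\,\big(\varepsilon^{-2\rho}\langle M^n\rangle_T\big)\xrightarrow{\mathbb P}\mathcal H_T^2V_T>0.$$

The first factor is bounded in probability, and the second tends to $\int_0^T\mathcal K_tdt$. That integral is therefore almost surely positive, and $\varepsilon^{2\rho}N\to\mathcal H_T^2V_T/\int_0^T\mathcal K_tdt$ in probability. As $\rho<r$, the last step of Section 4.3 applies with $\varepsilon^\rho$ in place of $\varepsilon$ and proves (i).

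**Sharpness.** For $\Sigma=\Lambda^\kappa$ we have $P_t=X_t+D_t$, with $D_t\in\mathcal S_d^+$ and $\operatorname{Tr}D_t\le\kappa|\sigma_t|^2$. Omit $t$ and put $p=\operatorname{Tr}P$. Expanding the quadratic map $\Phi$ gives

$$Q^2=\Phi(P-D)=\Psi_P(P-2D)+\Phi(D).$$

Moreover $G(P)\le p^{-1}I$ and $\operatorname{Tr}\Phi(D)\le6(\operatorname{Tr}D)^2\le6p\operatorname{Tr}D$. Hence, by (3.4),

$$\mathcal K=p-2\operatorname{Tr}D+\operatorname{Tr}\big(\Phi(D)G(P)\big)\le\operatorname{Tr}X+5\kappa|\sigma|^2.$$

With $\alpha=\int_0^T\operatorname{Tr}X_t\,dt$ and $\beta=\int_0^T|\sigma_t|^2dt$, it follows that

$$\mathcal H_T^2V_T^\kappa\le(\alpha+\kappa\beta)(\alpha+5\kappa\beta)\le\alpha^2+\kappa(6\alpha\beta+5\beta^2).$$

This is the upper bound in (iii). The lower bound follows from (ii), whose assumptions hold with $\rho_N=1$ by Theorem 3.4. ∎

## Appendix A: Technical results

The first lemma is the classical stable CLT for Brownian integrals; see [13] and [11, Theorem IX.7.3]. We include the usual exponential martingale argument.

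**Lemma A.1.** *Let $J^n=\int_0^\cdot H^n_t\,dB_t$ take values in $\mathbb R^q$. Suppose that, in probability, $\langle J^n\rangle_T\to V$ and $\langle J^n,B\rangle_s\to0$ for each $s$. Then $J_T^n$ converges stably to $\mathcal N(0,V)$.*

*Proof.* By taking linear combinations, it suffices to treat $q=1$ and to show that $\mathbb E[\zeta e^{iJ_T^n}]\to\mathbb E[\zeta e^{-V/2}]$ for every bounded $\zeta$.

The bound $|\int_s^{s'}H^n_tdt|^2\le|s'-s|\langle J^n\rangle_T$ makes the convergence of $\langle J^n,B\rangle$ uniform in time. Stopping $J^n$ when its bracket reaches $K$ thus preserves the hypotheses, with $V\wedge K$ in place of $V$. It changes $J^n_T$ with asymptotic probability at most $\mathbb P(V\ge K)$. So we may assume that $\langle J^n\rangle_T\le K$.

Then $\mathcal E^n=\exp(iJ^n+\frac12\langle J^n\rangle)=1+i\int\mathcal E^ndJ^n$ is a martingale bounded by $e^{K/2}$. If $\Gamma=\int u\,dB$ with $u$ a bounded elementary process, bounded convergence gives

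$$\mathbb E[(\mathcal E_T^n-1)\Gamma_T]=i\,\mathbb E\int_0^T\mathcal E_t^n\,d\langle J^n,\Gamma\rangle_t=i\,\mathbb E\big[\mathcal E_T^n\langle J^n,\Gamma\rangle_T\big]\to0.$$

The bounded sequence $\mathcal E_T^n-1$ lies in the closed linear span in $L^2$ of these variables $\Gamma_T$. Hence it tends weakly to zero, and

$$\mathbb E[\zeta e^{iJ_T^n}]=\mathbb E[\zeta e^{-V/2}\mathcal E_T^n]+o(1)\to\mathbb E[\zeta e^{-V/2}].\qquad∎$$

The second lemma is also known; see [7, Lemma 3.1].

**Lemma A.2.** *The map $\Phi$ is a homeomorphism of $\mathcal S_d^+$.*

*Proof.* With $a=\operatorname{Tr}X$, the equation $\Phi(X)=C$ reads $(4X+aI)^2=a^2I+4C$. Its solutions in $\mathcal S_d^+$ are therefore the matrices $\frac14(\sqrt{a^2I+4C}-aI)$ for which $a\ge0$ and

$$(d+4)a=\operatorname{Tr}\sqrt{a^2I+4C}.$$

If $C=0$, the only root is $a=0$. Otherwise $0$ is not a root, and the right side divided by $a$ decreases strictly from $\infty$ to $d$, so there is exactly one root. Thus $\Phi$ is a continuous bijection. It is proper because $\operatorname{Tr}\Phi(X)\ge4|X|^2$, so its inverse is continuous. ∎

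**Remark A.3.** Fix $P=P_t$. Let $W$ be an independent Brownian motion and $\tau$ its exit time from $\{y^{\mathsf T}Py<1\}$. Formula (3.10) of [10] defines

$$\mathcal K^{kl}=\operatorname{Tr}(P)\;\mathbb E\big[(W_\tau^{\mathsf T}X^+W_\tau)^2-(W_\tau^{\mathsf T}X^-W_\tau)^2\big].$$

Here the expectation is over $W$, and $\Phi(X^+)-\Phi(X^-)$ is the symmetric part of $Q^kQ^l$. (We correct a misplaced transpose in the symmetrization displayed in [10].) Apply Dynkin's formula to $y^{\mathsf T}Py$, to the polynomial of Lemma 3.3, and to $(y^{\mathsf T}Xy)^2$. This gives, in turn,

$$\mathbb E\tau=\frac1{\operatorname{Tr}P},\qquad\mathbb E\int_0^\tau W_s^{\mathsf T}CW_s\,ds=\frac{\operatorname{Tr}(CG(P))}{\operatorname{Tr}P},\qquad\mathbb E(W_\tau^{\mathsf T}XW_\tau)^2=\frac{\operatorname{Tr}(\Phi(X)G(P))}{\operatorname{Tr}P}.$$

The definition in [10] therefore agrees with (3.6), and the process $m_t^{-1}$ of [10] is $\operatorname{Tr}P_t$.

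## Appendix B: Two examples concerning the hypotheses

Neither example is used in the proofs. In both, $d=T=\omega=1$.

**The null set in $(\mathbf H_\xi)$.** Take $\Xi=[-1,1]^2$, $\xi^\star=0$ and $S=B$. Let $\psi:[-1,1]\to[0,1]$ be smooth, equal to $0$ on $[-1,\frac14]$ and to $1$ on $[\frac12,1]$. Let $\sigma=\sqrt c$, where

$$c(t,x,\xi)=1+\xi_1^2+(1-\psi(\xi_2))\,\xi_2^2+\psi(\xi_2)\big((x-\xi_2)^4-(1-t)\big)_+^3.$$

For each fixed $\xi\ne0$ we have $c_1(\xi)>1$ almost surely. So identifiability holds if the null set is allowed to depend on $\xi$.

Consider the event that $B_1\ge\frac12$ and $(B_t-B_1)^4\le1-t$ for all $t$. It has positive probability, since Wiener measure charges every $\frac14$-Hölder ball around $t\mapsto3t/4$. On this event, $U^n(\xi)=U^n(|\xi|,B_1)$ whenever $|\xi|\le\frac14$. Thus every $U^n$ has a minimizer of norm greater than $\frac14$, and consistency fails for that choice of minimizer.

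**The normalization in Theorem 3.5(i).** Take $\sigma=\sqrt\xi$, $\Xi=[\frac12,2]$, $\xi^\star=1$ and $S_t=t+B_t$. Observe $S$ whenever its increment leaves $(-\delta,2\delta)$, where $\delta=\varepsilon^{5/4}$. Apply Lemma 4.2 at scale $\delta$, with $Y=\Delta S/\delta$, to the polynomials $y^2-y$, $y(y+1)(y-2)$ and $y^2(y+1)(y-2)$. This gives, in probability,

$$\delta^2N\to\tfrac12,\qquad\int_0^sY_t\,dt\to\tfrac s3,\qquad\int_0^1Y_t^2\,dt\to\tfrac12.$$

Here $\mathcal H_1=1$ and $Z^n=-2\delta\int Y\,dS$. Hence $(\mathbf H_{\mathcal T})$ holds with $\rho_N=5/4$, also in the form used in [10]. Moreover (3.7) holds with $\rho=1$ and $\mathcal K=0$, and $N\langle Z^n\rangle_1\to1$. However, Theorem 3.2 at scale $\delta$ gives

$$\sqrt N(\xi^n-1)=\sqrt2\Big(\int_0^1(Y_t-\tfrac13)\,dB_t+\tfrac13B_1+\tfrac13\Big)+o_{\mathbb P}(1).$$

By Lemma A.1, the limit is Gaussian with mean $\sqrt2/3$ and variance $1$. It is not a mixture of centered Gaussian laws.

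## References

[1] M. Ando and M. Fukasawa. When to efficiently rebalance a portfolio. arXiv:2308.08745, 2023.

[2] J. Cai, M. Rosenbaum, and P. Tankov. Asymptotic optimal tracking: feedback strategies. arXiv:1603.09472, 2016.

[3] M. Fukasawa. Discretization error of stochastic integrals. *Ann. Appl. Probab.*, 21(4):1436–1465, 2011.

[4] M. Fukasawa. Efficient discretization of stochastic integrals. *Finance Stoch.*, 18:175–208, 2014.

[5] M. Fukasawa and J. Obłój. Efficient discretisation of stochastic differential equations. *Stochastics*, 92:833–851, 2020.

[6] V. Genon-Catalot and J. Jacod. On the estimation of the diffusion coefficient for multidimensional diffusion processes. *Ann. Inst. Henri Poincaré Probab. Stat.*, 29:119–151, 1993.

[7] E. Gobet and N. Landon. Almost sure optimal hedging strategy. *Ann. Appl. Probab.*, 24(4):1652–1690, 2014.

[8] E. Gobet, N. Landon, and U. Stazhynski. Central limit theorem for discretization errors based on stopping time sampling. Preprint hal-01879287, 2018.

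[9] E. Gobet and U. Stazhynski. Optimal discretization of stochastic integrals driven by general Brownian semimartingale. *Ann. Inst. Henri Poincaré Probab. Stat.*, 54(3):1556–1582, 2018.

[10] E. Gobet and U. Stazhynski. Parametric inference for diffusions observed at stopping times. *Electron. J. Stat.*, 14:2098–2122, 2020.

[11] J. Jacod and A. N. Shiryaev. *Limit Theorems for Stochastic Processes*. Springer, second edition, 2003.

[12] D. Khavinson and E. Lundberg. A tale of ellipsoids in potential theory. arXiv:1309.2042, 2013.

[13] H. Rootzén. Limit distributions for the error in approximations of stochastic integrals. *Ann. Probab.*, 8:241–251, 1980.
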